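# Alphabet-Independent Counting in Entropy-Compressed Tries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carfagna and Tosoni defined a $k$-th order empirical entropy $\mathcal H_k$ for tries. They showed that a trie with $n$ nodes over an alphabet of size $\sigma\le n^{\varepsilon}$ can be indexed in $n\mathcal H_k+o(n)$ bits for $k\le\max\{0,\alpha\log_\sigma n-2\}$, where $\alpha,\varepsilon<1$ are constants. Their index counts the occurrences of a pattern of length $m$ in $O(m(\log\sigma+\log\log n))$ time, and in $O(m)$ time if $\sigma$ is polylogarithmic. We give a static word-RAM index that counts in $O(m)$ worst-case time, whatever the alphabet size, and takes $n\mathcal H_k+o(n)$ bits whenever $\sigma^{k+1}=o(n)$. This range is the largest possible: outside it, no encoding of all tries meets the space bound, even without supporting queries. In the range of the earlier result our redundancy is $O(n/\log^t n)$, for any constant $t$. For $\sigma\to\infty$ with $\sigma=o(n)$, another $o(n)$ bits give the $j$-th child of a node in $O(\log^{3+\varepsilon}\sigma)$ time, for any constant $\varepsilon>0$. This answers a question of Carfagna and Tosoni.

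## 1 Introduction

A trie is a rooted tree whose edges carry symbols, with distinct symbols on the edges leaving a node. A *count query* asks how many downward paths, starting anywhere, spell a given pattern. The XBWT of Ferragina et al. [FLMM09] answers it with a constant number of rank and select operations per pattern symbol. Compressed representations of the XBWT of a trie were given by Belazzougui [Bel10], Hon et al. [H+13], and Kosolobov and Sivukhin [KS19]. Their bounds consist of the entropy of the labels plus a term linear in the number $n$ of nodes.

Carfagna and Tosoni [CT25] introduced an empirical entropy $\mathcal H_k$ that accounts for labels and topology together. For constants $\alpha,\varepsilon<1$, alphabet size $\sigma\le n^\varepsilon$ and all $k\le\max\{0,\alpha\log_\sigma n-2\}$, they index a trie in $n\mathcal H_k+o(n)$ bits. A pattern of length $m$ is counted in $O(m(\log\sigma+\log\log n))$ time, or in $O(m)$ time for polylogarithmic $\sigma$. Finding the $j$-th child of a node takes $O(\sigma)$ time, and they ask whether it can be done faster in the same space. We know of no better bounds within this space.

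Faster general rank queries are not a way to reach $O(m)$, since rank on large-alphabet sequences needs superconstant time in near-linear space [BN15]. For strings, two methods avoid this obstacle. Belazzougui and Navarro [BN14] count in $O(m)$ time using a suffix tree topology and monotone hashing. Munro, Navarro and Nekrich [MNN17] arrange that only one search step needs general rank queries. Both methods spend at least a linear number of bits on auxiliary structures, which a redundancy of $o(n)$ does not allow.

**Our contribution.** We prove three results. The data structures are static and work on a RAM with words of $\Theta(\log n)$ bits.

1. For every constant $t$ and $2\le\sigma\le n$, a trie can be stored in
$$n\mathcal H_k+O\!\left(\sigma^{k+1}\log\Big(2+\frac{n}{\sigma^{k+1}}\Big)+\frac{n}{\log^t n}\right)$$
bits, simultaneously for all $k$ with $\sigma^{k+1}\le n$. Count queries take $O(m)$ time, and the parent and the child with a given label take $O(1)$ time (Theorem 5.1). The redundancy is $o(n)$ whenever $\sigma^{k+1}=o(n)$, and it is $O(n/\log^tn)$ in the range of [CT25].
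2. If $\sigma\to\infty$ and $\sigma=o(n)$, then $o(n)$ more bits give the degree and the $j$-th child of a node in $O(\log^{3+\varepsilon}\sigma)$ time, for any constant $\varepsilon>0$ (Theorem 5.3).
3. If $\sigma^{k+1}=\Omega(n)$, every encoding uses $n\mathcal H_k+\Omega(n)$ bits on some trie (Theorem 6.1).

Thus, for all parameters for which tries can be stored in $n\mathcal H_k+o(n)$ bits, they can also be searched in $O(m)$ time in that space. All query times are worst-case. We make no claim about construction time, whereas the large-alphabet structure of [CT25] can be built in linear expected time.

The main idea is to cut the XBWT into cells so that rank is trivial in a cell with at most one edge. A cell with $s\ge2$ edges is instead compressible, and it lowers the size of our encoding by $s(\log s+K\log\log n)$ bits, for a constant $K$ of our choice. These spare bits pay for the search structures. On short patterns we then follow the plan of [MNN17]: tabulate frequent strings, make one transition to an infrequent string, and continue on small intervals. The $K\log\log n$ spare bits per edge make small intervals take constant time. The $\log s$ spare bits make a transition at the $d$-th symbol take $O(d)$ time, so no additive term remains. Long patterns are found by binary search.

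Section 2 fixes notation and recalls tools. Section 3 builds the encoding, and Section 4 spends its spare bits on rank queries. Section 5 presents the index, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, $L=\lceil\log n\rceil$, and $h$ is the binary entropy function. The integer $t\ge1$ is a constant on which hidden constants may depend, and $n$ is sufficiently large. The alphabet is $\Sigma=[\sigma]$ with $\sigma\ge2$. Outside Section 6 we assume $\sigma\le n$. Put
$$\mu(z)=z\log(2+n/z).$$
This function is increasing and subadditive, and $\mu(z)=o(n)$ if $z=o(n)$.

**Tries.** Let $\mathcal T$ be a trie with $n$ nodes, and let $\mathrm{str}(u)$ be the string on the path from the root to $u$. We sort these strings co-lexicographically, that is, comparing from right to left, and identify each node with its rank. The root is node $1$.

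The order-$k$ *context* of $u$ consists of the last $k$ symbols of $\#^k\mathrm{str}(u)$, where $\#\notin\Sigma$. At most $2\sigma^k$ contexts occur, and the nodes of each form an interval. Let $n_w$ be the number of nodes with context $w$, and $n_{w,c}$ the number of these with an outgoing edge labeled $c$. The entropy of [CT25] is given by
$$n\mathcal H_k(\mathcal T)=\sum_w\sum_{c\in\Sigma}n_w\,h(n_{w,c}/n_w),$$
where $w$ ranges over all contexts that occur. Concavity of $h$ gives $\mathcal H_{k+1}\le\mathcal H_k$.

**The XBWT.** We regard the XBWT as one bitvector $B$ of length $\sigma n$, with $B[(c-1)n+u]=1$ exactly when node $u$ has an outgoing edge labeled $c$. Let $\mathrm{rank}(q)$ count the ones up to position $q$, and let $\mathrm{select}(j)$ be the position of the $j$-th one.

Non-root nodes are sorted by incoming label and then by parent. Hence the $j$-th one of $B$ is the edge entering node $j+1$, and $\mathrm{select}(j)$ gives the parent and incoming label of that node.

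The nodes whose string ends with $p$ form an interval $I(p)$, and a count query asks for $|I(p)|$. If $[l,r]=(c-1)n+I(p)$, then
$$I(pc)=[\mathrm{rank}(l-1)+2,\ \mathrm{rank}(r)+1].\tag{1}$$
In particular, $|I(pc)|\le|I(p)|$.

**Bitvectors and dictionaries.** We use the following known results.

**Lemma 2.1.**

- (a) [Păt08, Theorem 2] For any constant $a$, a bitvector of length $N$ with $x$ ones can be stored in $\log\binom Nx+O(N/\log^aN)$ bits, with rank and select in $O(1)$ time. We call this a *FID*.
- (b) [FKS84] A set of $s$ keys of $O(L)$ bits, each with $O(L)$ bits of data, has a dictionary of $O(sL)$ bits with $O(1)$ lookup time.
- (c) [HT01] Such a set has a minimal perfect hash function of $O(s+L)$ bits with $O(1)$ evaluation time.
- (d) [GORR09, Lemma 3.3 and its proof] Given constant-time access to at most $\lceil\sqrt L\rceil$ sorted keys from $[n^2]$, an index of $O(\sqrt L\log L)$ bits finds the rank of any integer among them in $O(1)$ time. All such indexes share a table of $O(\sqrt n)$ bits.
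- (e) [Wil83] A set of $s$ keys from $[\sigma]$ can be stored in $O(s\log\sigma)$ bits, with rank in $O(1+\log\log\sigma)$ time.

We will use $L^{O(1)}$ FIDs, each of length at most $nL^{O(1)}$. We choose the constant in (a) last, so that their redundancies and the pointers to them total $O(n/L^t)$ bits. From now on we charge a FID only $\log\binom Nx$ bits. Since $\binom Nx\xi^{-x}\le(1+1/\xi)^N$, for every $\xi>0$ we have
$$\log\binom Nx\le x\log\xi+2N/\xi.\tag{2}$$

**Remark 2.2.** Take $z=O(n)$ non-negative integers with sum at most $n$. FIDs for their unary encoding and its complement occupy $O(\mu(z))$ bits. In $O(1)$ time they return any prefix sum, or the first prefix sum that reaches a given value. We call this a *partial-sums structure*.

## 3 An encoding of the XBWT with spare bits

**Definition 3.1.** A *cell structure* for a bitvector consists of a partition of its positions into intervals, called *cells*, and a data structure with two constant-time operations. The first is select. The second takes a position and returns the number of ones before its cell and the number of ones in its cell.

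A cell with $s\ge2$ ones is *crowded*, and so are its ones. For an integer constant $K\ge1$, put
$$\Phi_K=\sum_{\text{crowded cells}}s\,(\log s+K\log L).$$

The goal of this section is the following theorem.

**Theorem 3.2.** For every integer constant $K\ge 1$ and every $k$ with $\sigma^{k+1}\le n$, the bitvector $B$ has a cell structure of at most
$$n\mathcal H_k(\mathcal T)-\Phi_K+O\big(\mu(\sigma^{k+1})+n/L^t\big)$$
bits.

We first treat a bitvector without contexts. Bucketing keys by their leading bits, and paying for a bucket's index out of the redundancy of its sorted keys, goes back to Raman, Raman and Rao [RRR07]. We need a larger saving, stated explicitly.

**Lemma 3.3.** A bitvector $X$ of length $U\le2n^2$ with $1\le x\le n$ ones has a cell structure of at most $\log\binom Ux-\Phi_K+O(x/L^t+L)$ bits. It uses $O(1)$ FIDs of length at most $nL^{O(1)}$.

*Proof.* Let $R=2L^{2(K+3t+7)}$. If $U<2xR$, store $X$ as a FID and make each position a cell. Then $\Phi_K=0$ and we are done.

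Otherwise let $b=\lfloor\log(U/(xR))\rfloor$. Cut $X$ into $N=\lceil U/2^b\rceil$ cells of length $2^b$, the last possibly shorter. Then $xR\le N\le2xR$. Let $y$ be the number of cells containing a one, and let $e$ be the number of crowded ones. Note that $e/2\le x-y\le e$. We store the following.

- A FID $A$ of length $N$ marks the cells containing a one.
- A FID $F$ of length $x$ marks the first one of each cell, and a FID $E$ of length $x$ marks the crowded ones.
- An array holds, for each non-crowded one, its $b$-bit offset in its cell.
- The offsets in a crowded cell with $s$ ones are stored in Elias–Fano form [Eli74]. If the top $\lceil\log s\rceil$ bits of the $i$-th offset have value $v_i<2s$, we set bit $v_i+i$ of a string of length $3s$. These strings are concatenated into a FID $G$ of length $3e$. The remaining bits of the $s$ offsets, with one padding bit, form the cell's record. The records are concatenated, and a FID $P$ of length $O(xL)$ marks their starts.

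Rank on $A$ and select on $F$ give the number of ones before any cell, and hence the number in it. To select the $j$-th one, use $F$ and $A$ to find its cell, the count $s$, and its index $i$ in the cell. Rank on $E$ gives the numbers of crowded and non-crowded ones before the cell, and therefore also the number of earlier crowded cells. If $s=1$, read the offset from the array. Otherwise read its low bits from the record located by $P$. Its high part is $\mathrm{select}_G(e'+i)-3e'-i$, where $e'$ crowded ones precede the cell. All this takes $O(1)$ time.

The array, the records and $G$ take at most $xb-\sum s\log s+4e$ bits, the sum being over crowded cells. Apply (2) with $\xi=L^{t+1}$, using $\binom xy=\binom x{x-y}$ for $F$. This shows that each of $F$, $E$ and $P$ takes at most $e(t+1)\log L+O(x/L^t)$ bits.

It remains to bound $A$. For $i<x$ we have $\binom N{i+1}/\binom Ni=(N-i)/(i+1)\ge R/2$. Therefore
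$$\log\binom Ny\le\log\binom Nx-\frac e2\log\frac R2=\log\binom Nx-e(K+3t+7)\log L.$$
Since $N\ge2x$, we have $\binom Nx\le2\binom{N-1}x$. Choosing $x$ of the first $N-1$ cells and one position in each shows that $\binom{N-1}x2^{bx}\le\binom Ux$. Adding the parts, and $O(L)$ bits for the parameters, gives at most
$$\log\binom Ux-\sum s\log s-eK\log L+O(x/L^t+L)$$
bits. ∎

To reach $\mathcal H_k$, we collect parts of $B$ with nearly equal length and density. This avoids storing a pointer for each part.

*Proof of Theorem 3.2.* Let $\kappa$ be the number of contexts, and put $Z=\sigma\kappa\le2\sigma^{k+1}\le2n$. The contexts cut $B$ into $Z$ *pieces*. Piece $(w,c)$ has length $n_w$ and contains $n_{w,c}$ ones.

Let $\delta=L^{-t-1}$. Call a positive integer *round* if all its binary digits after the first $\lceil\log(1/\delta)\rceil+1$ are zero. There are $L^{O(1)}$ round integers in $[2n]$. Rounding up or down takes constant time and changes a number by a factor of at most $1+\delta$.

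A piece with $n_{w,c}>0$ has *class* $(\alpha,\beta)$, where $\alpha$ is $n_w$ rounded up and $\beta$ is $n_{w,c}$ rounded down. Pad the pieces of this class with zeros to length $\alpha$, and concatenate them in order of context and then symbol. Store the resulting bitvector $X_{\alpha,\beta}$ by Lemma 3.3. A directory of polylogarithmic size locates the structures of each class.

*Size of the class bitvectors.* Put $\pi=(1-\delta)\beta/\alpha$. If $X_{\alpha,\beta}$ has length $U$ and $x$ ones, then $\binom Ux\pi^x(1-\pi)^{U-x}\le1$. So we can bound $\log\binom Ux$ by charging $\log(1/\pi)$ per one and $\log(1/(1-\pi))$ per zero.

A piece of the class has density $\pi_0=n_{w,c}/n_w$, with $\pi\le\pi_0\le(1+O(\delta))\pi$. Its original bits are therefore charged at most $n_wh(\pi_0)+O(\delta n_{w,c})$. Since $\pi\le1-\delta$, convexity gives $\log(1/(1-\pi))=O(\pi\log(1/\delta))$. Hence its at most $\delta n_w$ padding bits are charged $O(\delta n_{w,c}\log(1/\delta))$. The total over all pieces is at most $n\mathcal H_k+O(n/L^t)$.

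*Locating the pieces.* We keep three partial-sums structures: for the numbers $n_w$, for the numbers $n_{w,c}$ in the order of $B$, and for the positive $n_{w,c}$ listed class by class. They take $O(\mu(Z))$ bits.

For each $\alpha$ that occurs, a FID $P_\alpha$ of length $\kappa$ marks the $\kappa_\alpha$ contexts with rounded size $\alpha$. For each class, a FID $P_{\alpha,\beta}$ marks its $Z_{\alpha,\beta}$ pieces among the $\sigma\kappa_\alpha$ pieces of those contexts. Applying (2) with $\xi=\alpha^2$ and $\xi=\beta^2$, and then Jensen's inequality, gives
$$\sum_\alpha\log\binom\kappa{\kappa_\alpha}\le2\sum_w\log(2n_w)+O(\kappa)=O\big(\kappa\log(2n/\kappa)\big),$$
$$\sum_{\alpha,\beta}\log\binom{\sigma\kappa_\alpha}{Z_{\alpha,\beta}}\le2\sum_{w,c}\log(1+n_{w,c})+O(Z)=O(\mu(Z)).$$
The first sum is also $O(\mu(Z))$, because $\kappa\log(2n/\kappa)=\kappa\log\sigma+\kappa\log(2n/Z)$.

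Given a position of $B$, or the rank of one of its ones, the partial sums identify its piece and the numbers $n_w$ and $n_{w,c}$. These determine the class. Rank on $P_\alpha$ and then on $P_{\alpha,\beta}$ gives the index of the piece in its class, and thus its starting position in $X_{\alpha,\beta}$. The partial sums also give the number of ones preceding the piece, both in $B$ and in $X_{\alpha,\beta}$. So select on $B$ reduces in constant time to select on a class bitvector.

*The cells of $B$.* Each piece without ones is a cell. The other cells are the intersections of pieces with the cells of their class bitvectors. The ranks of the ones in such a cell are obtained by intersecting two known ranges, in constant time. Splitting a cell cannot increase $\Phi_K$, so the savings of Lemma 3.3 add up to at least the value of $\Phi_K$ for $B$. ∎

## 4 Rank queries on the XBWT

An *interval query* $[l,r]$ on $B$ either reports, correctly, that $B[l..r]$ contains no one, or returns $\mathrm{rank}(l-1)$ and $\mathrm{rank}(r)$. By (1), it performs one step of a search.

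**Theorem 4.1.** Let $\sigma^{k+1}\le n$, and let $\tau=L^{O(1)}$ be a positive integer. Fix families $\mathcal F_1,\mathcal F_2,\dots$, each consisting of pairwise disjoint intervals of $B$. Then $B$ can be stored in $n\mathcal H_k+O(\mu(\sigma^{k+1})+n/L^t)$ bits so as to support:

1. select in $O(1)$ time, and rank in $O(\log(2+\log\sigma/\log L))$ time;
2. interval queries of length at most $\tau$ in $O(1)$ time;
3. an interval query on a member of $\mathcal F_d$, with $d$ given, in $O(d)$ time.

We add two components to a cell structure for $B$. The first corrects an estimate of a rank, and the second supplies estimates. Let $e$ be the number of crowded ones of $B$.

**Lemma 4.2.** There is an integer $c_t$, depending only on $t$, for which $c_te\log L+O(n/L^t)$ additional bits suffice for the following. Given a position $q$ and integers $\hat r$ and $W\ge1$ with $|\mathrm{rank}(q)-\hat r|\le W$, we compute $\mathrm{rank}(q)$ in $O(1+\log W/\log L)$ time.

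*Proof.* Mark the crowded ones among all ones by a FID. By (2) it takes at most $te\log L+O(n/L^t)$ bits. Together with select on $B$, it gives constant-time access to the sorted positions of the crowded ones.

Over these positions build an implicit tree of arity $\beta=\lceil\sqrt L\rceil$, in which a node of height $j$ covers an aligned run of $\beta^j$ positions. Each internal node holds the index of Lemma 2.1(d) for the first keys of its children. There are $O(e/\beta+L)$ internal nodes, so this takes $O(e\log L+\sqrt n)$ bits.

Suppose the cell of $q$ contains $s$ ones and is preceded by $a$ ones. If $s\le1$, at most one select determines the rank. Otherwise the rank lies between $r_0=\max(a,\hat r-W)$ and $r_1=\min(a+s,\hat r+W)$. The ones with ranks in $(r_0,r_1]$ are at most $2W$ consecutive crowded ones. They lie below at most two tree nodes of height $O(1+\log W/\log L)$. Descending from these nodes tells us how many of them are at positions at most $q$. We add this number to $r_0$. ∎

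Let $\theta=L^{t+3}$, and let $j^*$ be the least integer with $L^{j^*}\ge\sigma\theta$. Then $j^*=O(1+\log\sigma/\log L)$ and $j^*\le L$. For $0\le j\le j^*$, cut $B$ into aligned *blocks of level $j$* of length $L^j$. The children of a block are its sub-blocks one level lower. A block is *heavy* if it has at least $\theta$ ones, and *light* otherwise.

A dictionary stores all blocks of level $j^*$ and all children of heavy blocks. For each it records whether the block is light and how many ones precede it. We search it as in Willard's x-fast trie [Wil83].

**Lemma 4.3.** The dictionary takes $O(n/L^t)$ bits. Every position $q$ lies in a stored light block, whose level can be found in $O(\log(2+j^*))$ time. Given the level of any such block, $\mathrm{rank}(q)$ can be computed in $O(1)$ time.

*Proof.* There are at most $\lceil n/\theta\rceil$ blocks of level $j^*$, and at most $n/\theta$ heavy blocks on each level. Hence there are $O(L^2n/\theta)$ entries, of $O(L)$ bits each.

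The parent of a heavy block is heavy. So the levels at which the block of $q$ is stored form a range ending at $j^*$, and binary search finds the lowest. That block is light, since a heavy block has children and they are stored. The number of ones before a light block containing $q$ differs from $\mathrm{rank}(q)$ by less than $\theta$. Lemma 4.2 then applies with $W=\theta$. ∎

For selected positions we avoid the binary search by recording its outcome. Retrieving a level by hashing, without storing the keys, is an idea from monotone minimal perfect hashing [BBPV09].

*Proof of Theorem 4.1.* Use Theorem 3.2 with $K=c_t+8$, and add the two components above. This gives item 1.

Let $\mathcal F_0$ be the partition of $B$ into aligned intervals of length $\tau$. Consider a crowded cell $C$ with $s$ ones, and an integer $d$ with
$$0\le d\le\frac{\log s}{8\log L}.\tag{3}$$
For every interval of $\mathcal F_d$ that contains a one, we *register* those of its endpoints that lie in $C$. The intervals of $\mathcal F_d$ are disjoint. So at most $s$ of those containing a one lie inside $C$, and at most two others meet $C$. Each $d$ therefore registers at most $4s$ positions of $C$.

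We build a minimal perfect hash function on all registered positions. It addresses an array that holds, for each of them, the level given by Lemma 4.3. This costs at most $2\log L$ bits per position, plus $O(L)$ bits overall. The cost for $C$ is at most
$$4s\Big(1+\frac{\log s}{8\log L}\Big)\cdot2\log L=8s\log L+s\log s.$$
Together with Lemmas 4.2 and 4.3, we have added at most $\Phi_K+O(n/L^t)$ bits. The space bound follows from Theorem 3.2.

Define an *attempt* at a position $q$ as follows. If the cell of $q$ is not crowded, compute $\mathrm{rank}(q)$ with at most one select. Otherwise read a level from the array, and test whether the block of that level containing $q$ is stored and light. If it is, compute the rank by Lemma 4.3. In all other cases the attempt fails. An attempt takes $O(1)$ time, never returns a wrong value, and succeeds at every registered position.

For item 2, the query interval $[l,r]$ meets at most two intervals of $\mathcal F_0$. Make an attempt at the left endpoint of each. The value $d=0$ always satisfies (3), so if all attempts fail, these intervals contain no one. If an attempt succeeds, its result is within $2\tau$ of both $\mathrm{rank}(l-1)$ and $\mathrm{rank}(r)$. Lemma 4.2 then finishes in constant time.

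For item 3, treat each endpoint $q\in\{l,r\}$ separately. Suppose its cell contains $s$ ones and is preceded by $a$ ones. If $s<L^{8d}$, apply Lemma 4.2 with $\hat r=a$ and $W=\max(s,1)$, which takes $O(d)$ time. Otherwise (3) holds, and we make an attempt at $q$. If it fails, $q$ is not registered, so $[l,r]$ contains no one. Finally, $\mathrm{rank}(l-1)$ follows from $\mathrm{rank}(l)$ by one select. ∎

## 5 An alphabet-independent FM-index for tries

We can now state the main result.

**Theorem 5.1.** Fix an integer $t\ge1$. Every trie $\mathcal T$ with $n$ nodes over $[\sigma]$, where $2\le\sigma\le n$, has a representation of at most
$$n\mathcal H_k(\mathcal T)+O\!\left(\sigma^{k+1}\log\Big(2+\frac n{\sigma^{k+1}}\Big)+\frac n{\log^tn}\right)$$
bits, simultaneously for all $k\ge0$ with $\sigma^{k+1}\le n$. For a pattern $p$ of length $m\ge1$, it returns $I(p)$, and hence the count of $p$, in $O(m)$ worst-case time. It returns the parent of a node, its incoming label, and its child with a given label in $O(1)$ time.

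For long patterns we combine the binary search of Manber and Myers [MM93] with sampled Karp–Rabin fingerprints [KR87], as used for strings in [BGSV14]. We compare fingerprints only between strings of the trie, so the answers are always correct.

**Lemma 5.2.** Given constant-time access to parents and incoming labels, $O(n/L^t)$ additional bits suffice to compute $I(p)$ in $O(m+L^{t+4})$ time.

*Proof.* Take a prime $P\in(n^5,2n^5]$, and let $\phi(S)=\sum_iS[i]z^{|S|-i}\bmod P$. At most $n^2$ strings label downward paths. Two distinct such strings of equal length collide for fewer than $n$ values of $z$. We can therefore fix a $z$ for which no two of them collide.

Let $\rho=L^{t+2}$. For some residue modulo $\rho$, at most $n/\rho$ nodes have a depth with that residue. Mark these nodes and the root. For each marked node $u$, store its depth, the value $\phi(\mathrm{str}(u))$, and its $2^i$-th nearest marked ancestor for every $i$. With a dictionary of the marked nodes, this takes $O(nL^2/\rho)=O(n/L^t)$ bits.

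Every node reaches a marked node in fewer than $\rho$ parent steps. So in $O(\rho)$ time we obtain its depth, its fingerprint, and its $j$-th ancestor for any $j$. If $v$ is the $j$-th ancestor of $u$, the last $j$ symbols of $\mathrm{str}(u)$ have fingerprint $\phi(\mathrm{str}(u))-z^j\phi(\mathrm{str}(v))$ modulo $P$. Binary search on $j$ thus gives the length $\mathrm{lcs}$ of the longest common suffix of the strings of two nodes in $O(\rho L)$ time.

We find the ends of $I(p)$ by two binary searches over $[n]$. Throughout, we keep a node $v$ and the value $g=\mathrm{lcs}(p,v)$, starting with the root and $0$. To test a node $u$, compute $\mathrm{lcs}(u,v)$.

- If it is less than $g$, it equals $\mathrm{lcs}(p,u)$.
- Otherwise $\mathrm{lcs}(p,u)\ge g$. Jump to the $g$-th ancestor of $u$ and extend the match with $p$ by parent steps. Then set $v=u$ and update $g$.

If $\mathrm{lcs}(p,u)=m$, then $u\in I(p)$. If not, and the match exhausts $\mathrm{str}(u)$, then $\mathrm{str}(u)$ precedes $p$. In the remaining case, one more ancestor query gives the mismatching symbol, which decides the comparison.

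Each successful extension increases $g$, and $g\le m$. There are $O(L)$ tests, so the total time is $O(m+\rho L^2)$. ∎

*Proof of Theorem 5.1.* Fix $k$ with $\sigma^{k+1}\le n$. Put $D=L^{t+4}$ and $\tau=L^{2t+5}$. Apply Theorem 4.1 with
$$\mathcal F_d=\{(c-1)n+I(p'):\ c\in\Sigma,\ |p'|=d-1,\ I(p')\ne\emptyset\}.$$
These intervals are disjoint, because distinct strings of equal length cannot be suffixes of the same string.

Parent and label take one select. The child of $u$ with label $c$ takes one interval query of length one, at position $(c-1)n+u$. For $m>D$, Lemma 5.2 computes $I(p)$ in $O(m)$ time.

Call a string $p'$ *frequent* if it is empty, or if $|p'|\le D$ and $|I(p')|\ge\tau$. There are at most $n/\tau$ frequent strings of each positive length. Since $|I(p'c)|\le|I(p')|$, they are closed under taking prefixes. We store their trie explicitly, with a dictionary for its edges and with $I(p')$ at each node. This takes $O(L+LDn/\tau)=O(n/L^t)$ bits.

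For $m\le D$, the search has three phases.

1. Walk down this trie to the longest frequent prefix $p[1..d-1]$ of $p$. If it is all of $p$, return its interval.
2. Compute $I(p[1..d])$ by (1). The interval queried belongs to $\mathcal F_d$, so this takes $O(d)$ time.
3. The resulting interval has fewer than $\tau$ nodes, and so do all later ones. Process each remaining symbol in $O(1)$ time, by item 2 of Theorem 4.1.

We stop as soon as an interval is empty. The total time is $O(m)$.

No hidden constant depends on $k$. Keeping the smallest of the structures built for the admissible values of $k$ gives the bound for all of them at once. ∎

### 5.1 Degree and $j$-th child

We next address the question left open in [CT25, Section 6.1].

**Theorem 5.3.** Let $\ell$ be an integer with $\max(2,\log\sigma)\le\ell\le n^{1/3}$. With
$$O\big(n\log\ell\,\log(\sigma\ell)/\ell+\mu(\sigma)+n/L^t\big)$$
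additional bits, the index of Theorem 5.1 returns the degree and the $j$-th child of a node in $O(\ell^3\log^2\ell)$ time. In particular, if $\sigma\to\infty$ and $\sigma=o(n)$, then $o(n)$ additional bits give time $O(\log^{3+\varepsilon}\sigma)$, for any constant $\varepsilon>0$.

For bounded $\sigma$, trying every label already takes constant time.

The index maps an edge to its source quickly, so we face a function inversion problem [Hel80, FN99]. We use Oechslin's rainbow tables [Oec03] and list the missed points explicitly, as in [BBM26]. The method of the next lemma is known. We include a proof to obtain the logarithmic factors we need.

**Lemma 5.4.** Let $\ell\ge2$, and let $f:[N]\to[N]$ take each value at most $\ell$ times, where $N,\ell\le n$. A structure of $O((N/\ell+\ell^2)\log\ell\,\log(N\ell))$ bits lists any preimage $f^{-1}(y)$. It uses $O(\ell^3\log\ell)$ evaluations of $f$ and $O(\ell^2(\ell+\log N)\log\ell)$ further time.

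*Proof.* Extend $f$ by the identity so that the domain size is a prime between $\max(N,4\ell^2)$ and twice that number. Call this prime $N$, and put $M=\lfloor N/(4\ell^2)\rfloor$.

Choose independent uniformly random affine maps $g_1,\dots,g_\ell$ modulo $N$. For $a\in[M]$, *chain* $a$ is defined by
$$y_0^a=a,\qquad x_i^a=g_i(y_{i-1}^a),\qquad y_i^a=f(x_i^a)\qquad(1\le i\le\ell).$$
Keep the chains whose end $y_\ell^a$ is shared by no other chain. A *table* consists of the maps and the sorted pairs $(y_\ell^a,a)$ of the kept chains. It *covers* the points $x_i^a$ of these chains.

Fix $x$, $a$ and $i$. The event $x_i^a=x$ has probability $1/N$. Expose the maps in order, and recall that each takes independent uniform values at any two distinct points. This gives two bounds.

- For $a'\ne a$ and any $j$, the probability that $x_i^a=x$ and that $j$ is the first index with $y_j^a=y_j^{a'}$ is at most $\ell/N^2$.
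- For any $a'$ and $j\ne i$, the probability that $x_i^a=x_j^{a'}=x$ is $1/N^2$.

These events have total probability at most $(M\ell^2+M\ell)/N^2\le1/(2N)$. So with probability at least $1/(2N)$, chain $a$ is kept and $x$ occurs at $(a,i)$ and nowhere else. For different pairs $(a,i)$ these outcomes are disjoint. Hence a table covers $x$ with probability at least $M\ell/(2N)\ge1/(16\ell)$.

With $\lceil16\ell\ln\ell\rceil$ independent tables, the expected number of uncovered points is at most $N/\ell$. Fix tables that achieve this, and store the pairs $(f(x),x)$ of the uncovered points in sorted order. The space is as claimed.

To invert $y$, first search this list. Then, for each table and each $i$, apply $f\circ g_{i+1},\dots,f\circ g_\ell$ to $y$ in turn, and search for the result among the stored ends. If it is the end of chain $a$, recompute $x_i^a$ and report it if $f(x_i^a)=y$. Every covered preimage is found in this way. Removing duplicates by sorting stays within the stated time. ∎

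*Proof of Theorem 5.3.* Write each edge as a pair (source, label), and sort the pairs lexicographically. Cut this list into *groups* of $\ell$ edges, and into *chunks* of $\sigma\ell^2$ groups. The first edge of a group is its *leader*.

The sources of the leaders are non-decreasing, and we store their differences in a partial-sums structure. We store their labels in an array and also, for each source, in the structure of Lemma 2.1(e). Allotting a fixed $O(\log\sigma)$ bits per leader makes all addresses computable. This takes $O(n\log(\sigma\ell)/\ell)$ bits, and it finds the last leader not exceeding a given pair in $O(\log\ell)$ time.

Within a chunk, number the edges by label and then by source. Let $f(x)$ be the index, within the chunk, of the group of edge $x$. To evaluate $f$, we keep one partial-sums structure for the number of edges of each label in each chunk. It has at most $n/\ell^3+\sigma$ entries, so it takes $O(n\log\ell/\ell^3+\mu(\sigma))$ bits.

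This structure gives the label $c$ of edge $x$ and its index among the edges of the chunk with that label. Let $(u_0,c_0)$ be the first edge of the chunk. Its edges with label $c$ are the first ones of $B$ after position $(c-1)n+u_0$ if $c<c_0$, and after position $(c-1)n+u_0-1$ otherwise. One rank and one select therefore give the source of $x$, and a search among the leaders gives its group. Since $\log\sigma\le\ell$, evaluating $f$ takes $O(\log\ell)$ time.

Apply Lemma 5.4 to each chunk, padding the structures of the full chunks to equal size. There are at most $n/(\sigma\ell^3)+1$ chunks, and $\ell^2\le n/\ell$. The total size is thus $O(n\log\ell\log(\sigma\ell)/\ell)$ bits. We can now list and sort the edges of any group in $O(\ell^3\log^2\ell)$ time.

To count the edges with source less than $u$, list the group of the last leader not exceeding $(u-1,\sigma)$. If there is no such leader, the count is zero. The counts for $u$ and $u+1$ give the degree of $u$ and the position of its $j$-th edge in the sorted list. Listing one more group gives the label of that edge, and a child query gives its endpoint.

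The last statement follows by taking $\ell=\lceil\log^{1+\varepsilon/4}\sigma\rceil$. ∎

## 6 On the range of admissible orders

Gagie [Gag06] showed that the empirical entropy of strings stops being an achievable space bound when the contexts are too numerous. For tries, the next theorem shows that the condition $\sigma^{k+1}=o(n)$ is necessary for redundancy $o(n)$.

**Theorem 6.1.** For every $\gamma>0$ there is a $\gamma'>0$ such that the following holds for all sufficiently large $n$. If $\sigma\ge2$, $k\ge0$ and $\sigma^{k+1}\ge\gamma n$, then every injective binary encoding of the $n$-node tries over $[\sigma]$ uses at least $n\mathcal H_k(\mathcal T)+\gamma'n$ bits on some trie $\mathcal T$.

*Proof.* We may assume $\gamma\le1/8$. Since $\mathcal H_k$ does not increase with $k$, we may also take $k$ to be the least order with $\sigma^{k+1}\ge\gamma n$. Among any $S$ tries, some trie has a code of length at least $\log S-1$.

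*Case $k\ge1$.* By minimality, $\sigma^k<\gamma n$. Let $\Sigma_1=[\lceil\sigma/2\rceil]$, $\Sigma_2=\Sigma\setminus\Sigma_1$ and $W=\Sigma^{k-1}\Sigma_1$. The trie of $W$ has at most $2\sigma^k\le n/4$ nodes.

As $\sigma^k\ge\sqrt{\gamma n}$, we have $|W|-1\ge\sigma^k/4$ for large $n$. Also $|\Sigma_2|\ge\sigma/3$. So there are at least $M=\lfloor\gamma n/12\rfloor$ strings $wc$ with $w\in W\setminus\{1^k\}$ and $c\in\Sigma_2$. Fix $M$ of them, and add any subset of these to the trie as new leaves. Then extend the path $1^k$ with the symbol $1$ until there are $n$ nodes. This gives $2^M$ distinct tries.

In each of them, every node of depth at most $k$, other than $1^k$, is alone in its context. A new leaf shares its context only with other new leaves. All these contexts contribute zero to the entropy. The context $1^k$ belongs to the $j\le n$ nodes of a path, and contributes $jh(1/j)\le\log n+2$. Thus all $2^M$ tries have $n\mathcal H_k\le\log n+2$, and the claim follows.

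*Case $k=0$.* Now $\sigma\ge\gamma n$. Put $d=\lceil128/\gamma^2\rceil$ and $g=\lceil(n-1)/d\rceil\le2n/d$. Choose $g$ symbols. Give each the frequency $d$, except that the last receives the value in $[d]$ that makes the total $n-1$. There are $\binom\sigma g\ge(\gamma d/2)^g$ choices, and all the resulting tries have the same entropy $\mathcal H_0$.

The number of tries with label frequencies $n_c$ is $\frac1n\prod_c\binom n{n_c}$ [Pro22; CT25, Theorem 3.1]. Moreover, $\binom nj\ge2^{nh(j/n)}/\sqrt{8j}$ for $0<j<n$ [CoT06, Lemma 17.5.1]. The number of tries obtained is therefore at least
$$\frac{2^{n\mathcal H_0}}n\left(\frac{\gamma d}{2\sqrt{8d}}\right)^g\ge\frac{2^{n\mathcal H_0+g}}n.$$
Since $g\ge(n-1)/d$, the claim follows. ∎

## 7 Conclusions

Tries over $[\sigma]$ can all be stored in $n\mathcal H_k+o(n)$ bits exactly when $\sigma^{k+1}=o(n)$. Throughout this range, the same space supports count queries in $O(m)$ time, and parent and labeled-child queries in constant time. For growing alphabets it also supports the $j$-th child in $O(\log^{3+\varepsilon}\sigma)$ time, with a larger $o(n)$ term.

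Two questions remain. One is whether the index can be built in linear time. The other is the best time for the $j$-th child. We have not optimised its exponent, and recent work on function inversion [DGYZ26, KK26] may help to lower it.
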